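\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools,amsthm}
\usepackage{titlesec}
\titleformat{\section}{\centering\normalfont\scshape}{\thesection}{1em}{}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathop{}\!\textnormal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\TSLS}{\textnormal{2SLS}}

\title{\Large An Elementary Proof of Bias Dominance\\ through First-Stage Shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
With Normal noise and four or more instruments, \citet{Spiess2017} shows that a control-function estimator with a shrunken first stage is uniformly less biased than two-stage least squares (2SLS). I give a short, self-contained proof of this theorem. In polar coordinates, the result follows from a one-dimensional integration by parts and a reflection. The argument covers the entire range of shrinkage parameters and adds its upper endpoint, beyond which dominance fails. It also yields a modified estimator that dominates with three instruments, as Spiess conjectured.
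\end{abstract}

\section*{Introduction}

Overfitting in the first stage biases the two-stage least-squares (2SLS) estimator. \citet[Theorem~1]{Spiess2017} proves that this bias can be reduced uniformly by shrinking the first-stage coefficients in the manner of \citet{JamesStein1961} and controlling for the resulting residuals. In this note, I derive his theorem by elementary calculus.

The original proof, which is the only one I know of, writes the bias as an affine function of the shrinkage parameter and bounds its slope against its intercept. To do so, it applies the multivariate lemma of \citet{Stein1981} to a singular function, verifies integrability through stochastic dominance and a criterion for negative moments, converts the result into Poisson expectations with formulas from \citet{JamesStein1961}, and then proves an inequality for inverse Poisson moments. I keep the affine decomposition and dispense with all four of these steps. Slope and intercept need not be evaluated, because they can be compared separately on each ray from the origin of the first-stage sample space. On a ray, the polar Jacobian cancels the singularity, and the comparison is an integration by parts of a polynomial against a Normal kernel.

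The tools are classical. The integration by parts is a radial form of the identity of \citet{Stein1981}, and the resulting recursion is the familiar one for repeated integrals of the error function. Pairing a point with its reflection is the standard device for comparing the James--Stein estimator with its positive part \citep[see][Chapter~5]{LehmannCasella1998}. In recent work on 2SLS, \citet{AndrewsMikusheva2026} also separate the length of the first stage from its direction. They condition on the length to obtain dominance in mean squared error with known covariance, whereas I fix the direction and study bias.

Section~\ref{sect:setup} puts the model in canonical form. Section~\ref{sect:proof} states and proves the theorem. Section~\ref{sect:range}, on which that proof does not rely, shows that the shrinkage range is sharp and treats three instruments.

\section{Instrumental Variable Setup}
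\label{sect:setup}

The model and its canonical form are those of \citet{Spiess2017}. For $i = 1,\ldots,n$, let
\begin{align*}
    Y_i &= \alpha + X_i \beta + W_i' \gamma + U_i, \\
    X_i &= \alpha_X + Z_i' \pi + W_i' \gamma_X + V_i,
\end{align*}
with a scalar regressor $X_i$, controls $W_i \in \R^k$, and instruments $Z_i \in \R^\ell$. All distributions and expectations below are conditional on $Z{=}z, W{=}w$. The pairs $(U_i,V_i)$ are iid centered Normal with standard deviations $\sigma,\tau > 0$ and correlation $\rho \in (-1,1)$. The matrix $(\1,w,z)$ has full column rank, and $s = n - 1 - k - \ell \geq 1$.

Let the columns of $q_z \in \R^{n \times \ell}$ be an orthonormal basis for the part of the column space of $(\1,w,z)$ that is orthogonal to $(\1,w)$, and let those of $q_r \in \R^{n \times s}$ be an orthonormal basis for the vectors orthogonal to $(\1,w,z)$. Stack $X^*_z = q_z'X$ and $X^*_r = q_r'X$ into $X^*$, and define $Y^*$ likewise. Put $\mu = q_z' z \pi$ and $\delta = \rho\sigma/\tau$. Since $U - \delta V$ is independent of $V$,
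\begin{align}
\label{eqn:canonical}
\begin{aligned}
    X^*_z &\sim \N(\mu,\tau^2 \I_\ell), \qquad
    & Y^*_z &= \beta X^*_z + \delta (X^*_z - \mu) + \varepsilon_z, \\
    X^*_r &\sim \N(\0_s,\tau^2 \I_s),
    & Y^*_r &= \beta X^*_r + \delta X^*_r + \varepsilon_r,
\end{aligned}
\end{align}
where $X^*_z, X^*_r, \varepsilon_z, \varepsilon_r$ are independent and the entries of the last two are iid $\N(0,(1-\rho^2)\sigma^2)$. I write
\begin{align*}
    R &= \frac{\|X^*_z\|}{\tau},
    &
    T &= \frac{\mu' X^*_z}{\tau \|X^*_z\|}
\end{align*}
for the length of the estimated first stage and the component of $\mu$ in its direction, both in units of $\tau$. Note that $|T| \leq \|\mu\|/\tau$.

\section{Bias of the Control-Function Estimator}
\label{sect:proof}

For a scalar shrinkage factor $c = c(X^*) \neq 0$, regress $Y^*$ on $X^*$ and the first-stage residual $X^* - (c (X^*_z)',\0_s')'$, and call the coefficient on the former $\hat{\beta}$. This estimator is a combination of the two blockwise slopes
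\begin{align*}
    b_z &= \frac{(X^*_z)'Y^*_z}{\|X^*_z\|^2} = \hat{\beta}^{\TSLS},
    &
    b_r &= \frac{(X^*_r)'Y^*_r}{\|X^*_r\|^2},
\end{align*}
which gives a direct derivation of the conditional bias stated in \citet[Lemma~1]{Spiess2017}.

\begin{lem}[Closed form and conditional bias]
\label{lem:form}
With $h = 1/c - 1$, almost surely
\begin{align*}
    \hat{\beta} &= b_z + h (b_z - b_r),
    &
    \E[\hat{\beta} | X^*] - \beta &= \delta \left(1 - \frac{T}{R} - h \frac{T}{R}\right).
\end{align*}
\end{lem}

\begin{proof}
Coefficients $(b,d)$ produce the fitted blocks $(b + d - cd) X^*_z$ and $(b + d) X^*_r$. As $c \neq 0$, these two slopes vary freely, so least squares sets them to $b_z$ and $b_r$. Solving for $b$ gives the first formula. The second follows because $\E[b_z|X^*] = \beta + \delta(1 - T/R)$ and $\E[b_r|X^*] = \beta + \delta$ by \eqref{eqn:canonical}.
\end{proof}

Spiess's estimator uses
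\begin{align}
\label{eqn:shrinkage}
    c = \frac{\|X^*_z\|^2}{\|X^*_z\|^2 + p \|X^*_r\|^2},
    \qquad \text{that is,} \qquad
    h = p \frac{\|X^*_r\|^2}{\|X^*_z\|^2}.
\end{align}
Here is his theorem, with the upper endpoint for $p$ added.

\begin{thm}[Bias dominance; \citealp{Spiess2017}]
\label{thm:main}
Let $\ell \geq 4$ and $0 < p \leq 2 \frac{\ell - 2}{s}$. If $\rho \neq 0$ and $\mu \neq \0$, the estimator given by \eqref{eqn:shrinkage} satisfies
\begin{align*}
    |\E[\hat{\beta}] - \beta| < |\E[\hat{\beta}^{\TSLS}] - \beta|.
\end{align*}
If $\rho = 0$ or $\mu = \0$, the two biases coincide.
\end{thm}

\begin{proof}
In polar coordinates $r\omega$, with $r > 0$ and $\omega$ on the unit sphere, the distribution of $X^*_z/\tau$ is
\begin{align*}
    C \, r^{\ell - 1} e^{rt - r^2/2} \, dr \, d\omega,
    \qquad t = \omega'\mu/\tau,
\end{align*}
where $C > 0$ is a constant and $r,t$ are the values of $R,T$. In particular, $\E[R^{-3}] < \infty$. By \eqref{eqn:canonical} and Lemma~\ref{lem:form}, the conditional means of $|\hat{\beta}|$ and $|b_z|$ given $X^*$ are at most a constant times $(1 + \|X^*_r\|^2)(1 + R^{-3})$, so both estimators are integrable. Using independence and $\E\|X^*_r\|^2 = s\tau^2$ in the lemma,
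\begin{align}
\label{eqn:affine}
    \E[\hat{\beta}^{\TSLS}] - \beta &= \delta A,
    &
    \E[\hat{\beta}] - \beta &= \delta (A - p s D),
\end{align}
where $A = \E[1 - T/R]$ and $D = \E[T/R^3]$. These agree if $\rho = 0$ (so $\delta = 0$) or $\mu = \0$ (so $T = 0$). Otherwise it is enough to show that
\begin{align}
\label{eqn:key}
    A > (\ell - 2) D > 0,
\end{align}
since then $0 < psD < 2A$ and hence $|A - psD| < A$.

For integers $j \geq 0$, let $I_j(t) = \int_0^\infty r^j e^{rt - r^2/2} \, dr$. Integration by parts gives
\begin{align}
\label{eqn:parts}
    I_{j+1}(t) - t I_j(t)
    = \int_0^\infty r^j (r - t) e^{rt - r^2/2} \, dr
    = \begin{cases}
        j I_{j-1}(t), & j \geq 1, \\
        1, & j = 0,
    \end{cases}
\end{align}
which is positive in either case. Taking first $j = \ell - 2$ and then $j = \ell - 4$,
\begin{align*}
    I_{\ell-1}(t) - t I_{\ell-2}(t)
    = (\ell - 2) I_{\ell-3}(t)
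    > (\ell - 2) \, t I_{\ell-4}(t).
\end{align*}
Integrated against $C \, d\omega$, this reads $A = (\ell - 2) \E[R^{-2}] > (\ell - 2) D$. Finally, pairing $\omega$ with $-\omega$ yields
\begin{align*}
    2D = C \int t \, \big(I_{\ell-4}(t) - I_{\ell-4}(-t)\big) \, d\omega > 0,
\end{align*}
because $I_{\ell-4}$ is strictly increasing and $t \neq 0$ for almost every $\omega$. This proves \eqref{eqn:key}.
\end{proof}

Working on rays is what makes the case $\ell = 4$ routine. For $\ell \geq 5$, the two uses of \eqref{eqn:parts} integrate to Stein's identity for the vector fields $x/\|x\|^2$ and $x/\|x\|^4$. For $\ell = 4$, the second field is too singular for that identity to apply, while in \eqref{eqn:parts} the singularity leaves only the boundary term $1$, which has the required sign.

\section{Range of Dominance}
\label{sect:range}

Theorem~\ref{thm:main} restricts both the amount of shrinkage and the number of instruments. The first restriction cannot be relaxed, since more shrinkage overcorrects when instruments are strong.

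\begin{prop}[Sharpness of the shrinkage range]
Let $\ell \geq 4$, $\rho \neq 0$, and $p > 2\frac{\ell-2}{s}$. For all sufficiently large $m = \|\mu\|/\tau$, the estimator given by \eqref{eqn:shrinkage} has larger absolute bias than 2SLS.
\end{prop}

\begin{proof}
As $m \to \infty$, both $R/m$ and $T/m$ tend to one in probability, and so do $m^2/R^2$ and $m^2 T/R^3$. On $\{R \geq m/2\}$, the latter two are at most $8$ in absolute value. On the ball $\|x\| < m/2$, the density of $X^*_z/\tau$ is at most $e^{-m^2/8}$, while $m^2/\|x\|^2$ and $m^3/\|x\|^3$ have Lebesgue integrals of order $m^\ell$, so the contribution of $\{R < m/2\}$ to either expectation vanishes. Hence $m^2 \E[R^{-2}] \to 1$ and $m^2 D \to 1$. Since \eqref{eqn:affine} holds for every $p > 0$ and $A = (\ell-2)\E[R^{-2}]$, the ratio of the two biases tends to $1 - ps/(\ell-2) < -1$.
\end{proof}

The second restriction is needed for \eqref{eqn:shrinkage} to give an estimator with a mean. Indeed, given $X^*$, that estimator is Normal with standard deviation at least a positive multiple of $\|X^*_r\|^2 R^{-3}$, and $\E[R^{-3}] = \infty$ for $\ell \leq 3$. \citet{Spiess2017} conjectures that a different shrinkage pattern would cover $\ell = 3$. It suffices to add an estimate of $\tau^2$ to the denominator of $h$, much as \citet{Stein1956} adds a constant to the denominator of his shrinkage factor.

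\begin{prop}[Bias dominance with three instruments]
Let $\ell \geq 3$ and $0 < p \leq 2\frac{\ell-2}{s}$. The conclusions of Theorem~\ref{thm:main} hold for $c = 1/(1+h)$ with
\begin{align*}
    h = p \frac{\|X^*_r\|^2}{\|X^*_z\|^2 + \|X^*_r\|^2/s}.
\end{align*}
\end{prop}

\begin{proof}
Here $h \leq ps$ and $h/\|X^*_r\| \leq p\sqrt{s}/(2\|X^*_z\|)$. The conditional mean of $|\hat{\beta}|$ given $X^*$ is thus at most a constant times $1 + 1/R$, which is integrable. The variable $S = \|X^*_r\|^2/(s\tau^2)$ has mean one and is independent of $X^*_z$, and $h = psS/(R^2 + S)$. By Lemma~\ref{lem:form}, \eqref{eqn:affine} holds with $D$ replaced by
\begin{align*}
    \tilde{D} &= C \E\left[ \int t \int_0^\infty f(r) e^{rt - r^2/2} \, dr \, d\omega \right],
    &
    f(r) &= \frac{S r^{\ell-2}}{r^2 + S},
\end{align*}
where the expectation is over $S$. The cases of equality follow as before, so it remains to prove \eqref{eqn:key} for $\tilde{D}$ when $\mu \neq \0$.

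The inner integral is strictly increasing in $t$, so pairing $\omega$ with $-\omega$ gives $\tilde{D} > 0$. Since $f(0) = 0$ and $r f'(r)/f(r) = \ell - 2 - 2r^2/(r^2+S) > -1$, integration by parts gives
\begin{align*}
    t \int_0^\infty f(r) e^{rt - r^2/2} \, dr
    &= \int_0^\infty \big(r f(r) - f'(r)\big) e^{rt - r^2/2} \, dr \\
    &< \int_0^\infty \frac{S (r^2 + 1)}{r^2 + S} \, r^{\ell-3} e^{rt - r^2/2} \, dr.
\end{align*}
The last fraction is positive, concave in $S$, and equal to one at $S = 1$, so its mean is at most one by Jensen's inequality. Therefore $\tilde{D} < C \int I_{\ell-3}(t) \, d\omega = A/(\ell-2)$, where the equality is \eqref{eqn:parts} with $j = \ell - 2 \geq 1$.
\end{proof}

\section*{Conclusion}

Bias dominance of first-stage shrinkage over 2SLS rests on two elementary facts. The correction has the right sign on average, because the estimated first stage is more likely to point towards the true one than in the opposite direction. And the correction is not too large, because integration by parts bounds it against the 2SLS bias on every ray. After a small change to the shrinkage factor, the same two facts give dominance with three instruments.

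\end{document}
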